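# A WORST-CASE $\sqrt{\log n}$ THRESHOLD FOR INFORMATION-ADAPTIVE PROPAGATION IN GEOMETRIC COMMUNITY DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Information-adaptive propagation recovers communities in a geometric graph by growing a labeled region, always adding the vertex whose labeled neighbors promise the most Hellinger information. Its known guarantee requires logarithmic degree and a fixed bound $\rho$ on the log-likelihood ratios. We study how far both requirements can be relaxed for almost exact recovery in dimension $d\ge2$. If every pair of communities has a witness and the seed is labeled correctly, degree $C\sqrt{\rho\log n}$ suffices. We then construct a four-community geometric block model for which this order is sharp, for all $\rho$ between a large constant and $\log n/(\log\log n)^2$. At any diverging degree below $c\sqrt{\rho\log n}$, the algorithm starts from a correct seed and still mislabels almost all of a community holding 99% of the vertices. The cause is feedback: a small cluster of wrong labels appears more informative than the truth and captures the schedule. If one edge probability is set to zero, the collapse persists up to degree $c\log n/\log\log n$. For a member of this family with fixed $\rho$, the same labeling rule run in nearest-first order achieves almost exact recovery at every diverging degree.

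## 1 INTRODUCTION

In the Geometric Hidden Community Model (GHCM), vertices have observed locations and hidden labels, and nearby pairs carry noisy observations of their labels. The standard efficient algorithms label a seed, propagate its labels through space in one pass, and then refine.

Hoeneveld et al. (2026) proposed to choose the propagation order greedily, by the information available at each vertex. We study their Algorithm A in the form given by Anonymous (2026), whose score uses the Hellinger exponent $1/2$. That paper proves exact recovery at logarithmic degree under a witness-connectivity condition and bounded likelihood ratios, among other assumptions. It also reports far fewer propagation errors than under spatial orders. How much further can this principle be pushed?

**The issue: the schedule trusts its own labels.** The score of a vertex is computed from estimated labels. When these are nearly all correct, a high score means a safe decision. When some are wrong, they influence both the next label and the place where the algorithm works next. The existing analysis stays in a regime where each neighborhood contains boundedly many errors, so this feedback never matters.

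**Our approach: find the price of one bad cluster.** Let $\Delta$ be the order of the degree, and let $\rho$ bound the log-likelihood ratios. We show that propagation tolerates order $\Delta/\rho$ errors per neighborhood, and that this many errors occur at a given place with probability $\exp(-\Omega(\Delta^2/\rho))$. We then build a model in which one such event ruins the entire output.

Our results hold in every dimension $d\ge2$.

- **Recovery below logarithmic degree.** Given a correct seed and a witness for each pair of communities, Algorithm A achieves almost exact recovery once $\Delta\ge C\sqrt{\rho\log n}$. No witness-connectivity condition is needed (Theorem 3).
- **A matching lower bound.** In an explicit block model, Algorithm A mislabels almost all of the dominant community when $\Delta\to\infty$ and $\Delta^2/\rho+\Delta\log\Delta\le c\log n$ (Theorem 5). The bounds match up to constants for $\rho$ between a large constant and $\log n/(\log\log n)^2$ (Corollary 6).
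- **The adaptive order causes the failure.** For a member of this family with fixed $\rho$, changing only the order to nearest-first restores almost exact recovery for every $\Delta\to\infty$ (Theorem 7).

### Related work

Propagation followed by refinement was introduced for the geometric block model by Gaudio et al. (2024). It was extended to the GHCM by Gaudio et al. (2025) and Gaudio & Jin (2026), and to general one-dimensional kernels by Avrachenkov et al. (2026). Gaudio & Guan (2025) use a data-driven block order for two communities. These propagation guarantees all concern degree at least of order $\log n$, even for almost exact recovery; see, for example, Gaudio et al. (2025, Theorem 2.4). Abbe et al. (2021) obtain weak recovery of two communities at large bounded degree by a different method, which uses consistency checks and percolation.

Hoeneveld et al. (2026, Section 6) pose the removal of the likelihood-ratio bound as an open problem. They note that one wrong label could disrupt propagation when densities vanish. Theorem 5 proves a global form of this failure at sublogarithmic degree, and shows that it also occurs with bounded ratios.

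Self-reinforcing errors are familiar from information cascades (Bikhchandani et al., 1992) and pseudo-labeling (Arazo et al., 2020). Takeover by a rare droplet is familiar from bootstrap percolation (Aizenman & Lebowitz, 1988). Our upper bound builds on the propagation proof of Anonymous (2026).

## 2 MODEL, ALGORITHM AND MAIN RESULTS

We set the visibility radius to one and let the intensity vary.

**Definition 1 (GHCM at intensity $\Delta$).** Fix $d\ge2$, a set $Z$ of $k$ labels and a positive prior $\pi$. The vertex set $V$ is a Poisson process of intensity $\Delta=\Delta_n$ on the torus $[-n^{1/d}/2,n^{1/d}/2]^d$. Labels $\sigma^*(v)$ are independent with law $\pi$. Two vertices at distance at most $1$ are *neighbors*, and we say that they *see* each other. Each such pair independently receives a weight $X_{uv}\sim P_{\sigma^*(u)\sigma^*(v)}(\|u-v\|)$, where $P_{ab}=P_{ba}$ has density $p_{ab}$. Locations and weights are observed. The kernel $P$ is known and may depend on $n$.

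A vertex has on average $\nu_d\Delta$ neighbors, where $\nu_d$ is the volume of the unit ball. After a change of length scale, the usual GHCM with parameters $\lambda,r$ has $\Delta\sim\lambda r^d\log n$.

A permutation of $Z$ is *permissible* if it preserves $\pi$ and $P$. An estimator achieves *almost exact recovery* if its error fraction, minimized over permissible permutations, tends to zero in probability.

**Definition 2 (Score).** Write $\phi(P,Q)=\int\sqrt{dP\,dQ}$. Given a partial labeling $\hat\sigma$, the score of $u$ is

$$\mathcal I(u)=\min_{a\ne b}\sum_{v}-\log\phi\big(P_{a\hat\sigma(v)}(\|u-v\|),P_{b\hat\sigma(v)}(\|u-v\|)\big),$$

where $v$ runs over the labeled neighbors of $u$. The *likelihood label* of $u$ maximizes $\sum_v\log p_{a\hat\sigma(v)}(X_{uv};\|u-v\|)$ over $a\in Z$. The *frontier* consists of the unlabeled vertices that have a labeled neighbor.

**Algorithm A** (Anonymous, 2026).

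- *Phase I.* Label the seed $V\cap[-1,1]^d$ by maximum a posteriori (MAP) estimation from the weights inside it.
- *Phase II.* While the frontier is nonempty, select a frontier vertex of maximal score and give it its likelihood label.
- *Phase III.* For every vertex, output its likelihood label with respect to the labeling produced by Phases I and II.

Ties in the score go to the smaller *key*. The key is an arbitrary deterministic Borel function of the location whose level sets are null, such as the first coordinate. Ties between labels are broken by any fixed rule. Phase I *succeeds* if it labels the seed correctly up to a permissible permutation.

**Assumption 1 (Witnesses).** There are $\gamma\in(0,1]$ and, for each $a\ne b$, a label $w=w_{ab}$ and a Borel set $J_{ab}\subset(0,1)$ of positive measure, all independent of $n$, such that
$$-\log\phi(P_{aw}(y),P_{bw}(y))\ge\gamma\qquad\text{for }y\in J_{ab}.$$

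For a fixed kernel this says only that distinct communities have positive Chernoff–Hellinger divergence.

**Assumption 2 (Likelihood ratios).** For some $\rho=\rho_n\in[1,\infty]$, we have $p_{ab}(x;y)\le e^\rho p_{a'b'}(x;y)$ for all labels, weights $x$ and distances $y\le1$. The value $\rho=\infty$ imposes no restriction.

**Theorem 3 (Achievability).** *Let $d\ge2$, let Assumptions 1 and 2 hold, and suppose that Phase I succeeds with high probability. There is a constant $C$, depending only on $d$, $\pi$ and the data in Assumption 1, such that Algorithm A achieves almost exact recovery whenever*
$$\Delta\ge C\sqrt{\min(\rho,\log n)\,\log n}.\tag{1}$$

The hypothesis on Phase I is supplied by Anonymous (2026, Proposition 13 and the subsequent transfer to MAP) for every fixed kernel with the following three properties.

- The bound $\rho$ is finite.
- Each pair $a\ne b$ is separated by some community at almost every distance in some interval.
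- For all $a$ and all $b\ne c$, the affinity $\phi(P_{bc}(y),P_{aa}(y))$ is bounded away from $1$ for small $y$.

That result applies whenever $\Delta\to\infty$, because the law of the seed depends on $n$ only through $\Delta$. For the following example we check Phase I directly.

**Example 4.** Let $Z=\{0,1,2,3\}$ and $\pi=(1-3\varepsilon,\varepsilon,\varepsilon,\varepsilon)$. Neighbors in communities $a$ and $b$ are joined by an edge with probability $1-e^{-c_{ab}}$, where

$$(c_{ab})=\begin{pmatrix}c_{00}&1&1+\kappa^2&K\\ 1&2+4\kappa&2+4\kappa+\kappa^2&2+2\kappa\\ 1+\kappa^2&2+4\kappa+\kappa^2&2+4\kappa+2\kappa^2&2+3\kappa\\ K&2+2\kappa&2+3\kappa&2\end{pmatrix}.$$

The large constant $K$ and the small constant $\kappa$ depend only on $d$ and are fixed in Appendix C. The entry $c_{00}$ is chosen so that the edge probability inside community $0$ is $e^{-\rho}$, where $\rho\in[\log(1/\varepsilon),\infty]$.

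For small $\varepsilon$ the ten edge probabilities are distinct, so only the identity is permissible. Assumption 1 holds uniformly in $\rho$, and Assumption 2 holds with this $\rho$.

**Theorem 5 (Collapse).** *Let $d\ge2$ and fix a sufficiently small $\varepsilon>0$. There is $c=c(d,\varepsilon)>0$ with the following property. In Example 4, let $\rho=\rho_n\in[\log(1/\varepsilon),\infty]$, let $\Delta\to\infty$, and suppose that*
$$\frac{\Delta^2}{\rho}+\Delta\log\Delta\le c\log n.\tag{2}$$
*Then, with high probability, Phase I succeeds and Algorithm A outputs label $3$ on all but $o(|V|)$ vertices of community $0$. In particular, its accuracy is at most $3\varepsilon+o(1)$.*

**Corollary 6 (Order of the threshold).** *Let $d\ge2$ and fix a sufficiently small $\varepsilon$. In Example 4, suppose that $\log(1/\varepsilon)\le\rho\le\log n/(\log\log n)^2$ and $\Delta\to\infty$. There are $c',C>0$, depending only on $d$ and $\varepsilon$, such that with high probability the accuracy of Algorithm A is*
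$$1-o(1)\ \text{ if }\Delta\ge C\sqrt{\rho\log n},\qquad\text{at most }3\varepsilon+o(1)\ \text{ if }\Delta\le c'\sqrt{\rho\log n}.$$

*Proof.* The first claim follows from Theorem 3 and Lemma 13. In the second case $\Delta\le c'\log n/\log\log n$, so (2) holds for small $c'$. □

For $\rho=\infty$, the two theorems place the transition between $c\log n/\log\log n$ and $C\log n$. We do not close this gap.

Finally, let *nearest-first* be Algorithm A with one change: Phase II selects the frontier vertex closest to the origin.

**Theorem 7 (A spatial order succeeds).** *Let $d\ge2$ and fix a sufficiently small $\varepsilon$. In Example 4 with $\rho=\log(1/\varepsilon)$, nearest-first achieves almost exact recovery whenever $\Delta\to\infty$.*

## 3 INTERPRETATION AND COMPARISON

**Why wrong labels persist.** A vertex of community $0$ has very few edges, so it receives the label that best explains their absence. Among neighbors labeled $0$, that label is $0$. Among neighbors labeled $3$, it is $3$. Where the two labelings meet, label $1$ is cheaper than either and forms a buffer.

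**Why they attract the schedule.** The hardest pair is $\{1,2\}$, and label $3$ is by far its best witness. The score therefore essentially counts neighbors labeled $3$. These are scarce in a correctly labeled region and abundant in a wrongly labeled one. Algorithm A abandons the correct front and expands the wrong one. The long-range instance of Anonymous (2026), in which a rare community witnesses the hardest pair, suggested this design.

**The example is statistically easy.** For fixed finite $\rho$, it satisfies the hypotheses of Anonymous (2026, Corollary 6). At logarithmic degree, Algorithm A therefore attains its information-theoretic threshold for exact recovery. At every diverging degree, thresholding the fraction of its neighbors to which a vertex is joined gives almost exact recovery. Theorem 5 is thus a lower bound for the algorithm, and Theorem 7 locates the failure in its selection rule.

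**Relation to the witness condition.** For a fixed kernel with finite $\rho$, condition (1) holds in the logarithmic scaling for every $\lambda>0$. Given Assumption 1 and a correct seed, witness connectivity is therefore unnecessary for almost exact recovery in $d\ge2$.

## 4 PROOF OVERVIEW

**Achievability.** Typical cells form a giant component. Until it is fully labeled, some vertex has score $\Omega(\Delta)$. Each step then fails with probability $e^{-\Omega(\Delta)}$, even with a small multiple of $\Delta/\rho$ wrong neighbors. A union bound excludes larger clusters of errors (Appendix B).

**Nucleation.** It is not enough to plant unlucky observations somewhere, since the greedy order may surround that place before entering it. We instead represent the Poisson process as a base process in which a few vertices have many nearly coincident copies. The copies do not affect the algorithm until their base vertex is selected, and then they are all selected consecutively. Mislabeling $O(1+\Delta/\rho)$ of them produces a large cluster of labels $3$. We find polynomially many opportunities for this event, each next to a giant unlabeled region.

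**Takeover.** After nucleation, a deterministic argument shows that the wrong labeling fills that region before the correct front can advance into it (Appendix D).

**Nearest-first.** Under a spatial sweep both labelings advance together, and a correct strip widens as it advances. Oriented percolation then carries the correct labeling from the seed to a typical vertex (Appendix E).

## 5 DISCUSSION AND OPEN PROBLEMS

For fixed kernels with witnesses and bounded likelihood ratios, and given a correct seed, the worst-case degree requirement of Algorithm A in $d\ge2$ has order $\sqrt{\log n}$. The constants in Example 4 are extreme, so the lower bound does not conflict with the reported experiments.

Three questions remain. Does the collapse at $\rho=\infty$ persist up to $c\log n$? Does it occur in the symmetric block model? Is there a simple adaptive score that succeeds on every identifiable model at every diverging degree?

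## A PRELIMINARIES

Throughout, $n$ is large and $\Delta\to\infty$. We use Chernoff bounds and the Mecke equation (Last & Penrose, 2018, Chapter 4). The first lemma is essentially Lemma 25 of Anonymous (2026).

**Lemma 8 (One-step bound).** *Suppose the weights from $u$ to its labeled neighbors $v$ are independent with laws $P_{a\tau(v)}(\|u-v\|)$, where $\tau(v)\ne\hat\sigma(v)$ for at most $m$ of them. Then the likelihood label differs from $a$ with probability at most $ke^{\rho m-\mathcal I(u)}$. Here $\rho m=0$ if $m=0$.*

*Proof.* For $m=0$, apply Markov's inequality to the square root of the likelihood ratio of each $b\ne a$ against $a$. In general, the joint density of the weights is at most $e^{\rho m}$ times their density in the case $\tau=\hat\sigma$. □

**Cells.** Given a constant $h_0\le1/(10\sqrt d)$, tile the torus by $N^d$ cubic *cells* of side $h\in[h_0/2,h_0]$. Each has diameter at most $1/10$. The *halo* of a cell is the union of the cells at distance at most $1$ from it. The halo of a family of cells is the union of their halos.

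The sum of the squared cell counts has mean $O(n\Delta^2)$. By Cauchy–Schwarz, any random family of $o(n)$ cells contains $o(|V|)$ vertices with high probability. We use this to pass from cells to vertices.

A *path* is a sequence of face-adjacent cells. Its *span* is its diameter in the $\ell^\infty$ metric on cell indices. The *depth* of a cell is the cyclic distance between its first index and that of the origin's cell. A *slab* consists of all cells of depth at least $i$, for some $0\le i\le N/4$. The whole torus is the case $i=0$.

Suppose some cells are declared bad. A *cluster* is a maximal set of bad cells connected through cells that touch, possibly only at a corner. A cell is *exposed* if its index lies within distance $|F|$ of some cluster $F$. Put $\ell=\lceil\log n\rceil$.

**Lemma 9 (Small clusters).** *Suppose the bad cells form a field with bounded range of dependence, and each cell is bad with probability at most $\xi_n=o(1)$. Then each cell is exposed with probability $o(1)$, uniformly. With high probability every cluster has fewer than $\ell$ cells.*

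*Proof.* For a constant $C_0$, a given cell lies in at most $C_0^s$ connected sets of $s$ cells, and each set is entirely bad with probability at most $\xi_n^{s/C_0}$. The two failure probabilities are at most $\sum_{s\ge1}(2s+1)^d(C_0\xi_n^{1/C_0})^s$ and $N^d(C_0\xi_n^{1/C_0})^\ell$. Both tend to zero. □

**Lemma 10 (Giant component).** *Suppose every cluster has fewer than $\ell$ cells. In each slab, the cells that are not bad have a path-connected component, called the giant, such that:*

*(i) it contains every cell of the slab that is not exposed;*

*(ii) it meets every path in the slab of span at least $\ell$;*

*(iii) each of its cells starts a path of span $\ell$ inside it.*

*Proof.* Lift the slab periodically to $\mathbb Z^d$ if $i=0$, and otherwise to $\{i,\dots,N-i\}\times\mathbb Z^{d-1}$. Consider clusters inside the lift; they still have fewer than $\ell$ cells. For a cluster $F$, let $\hat F$ be the set of cells from which every infinite self-avoiding path meets $F$. The complement of the bounding box of $F$ is connected and infinite. Hence $\hat F$ lies in that box, and its complement is connected. Let $U$ be the complement of $\bigcup_F\hat F$. We show that $U$ projects to the required component. Property (i) is immediate.

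For connectivity we use the parity argument of Timár (2013). Join $x,y\in U$ by a path $\Pi$. For each cluster $F$ that $\Pi$ meets, join them also by a path $\Pi_F$ avoiding $F$. Modulo two, the edge set $\Pi+\Pi_F$ is a sum of unit squares. Let $\Sigma_F$ be the sum of those squares that contain a cell of $F$. Then $\Pi+\Sigma_F$ has no edge incident to $F$.

No square meets two clusters. Therefore $\Pi+\sum_F\Sigma_F$ has no edge incident to a bad cell. Its only cells of odd degree are $x$ and $y$, so it contains a path between them. A path from $U$ that avoids bad cells stays in $U$. Thus $U$ is a component.

For (ii), suppose the path starts in $\hat F$, chosen maximal under inclusion. Its span forces it to leave $\hat F$, and its first cell $y$ outside $\hat F$ is adjacent to $F$. Suppose $y\in\hat F'$ for another cluster $F'$. The cells touching $F$ form a path-connected set that contains $y$ and avoids $F'$. Hence $F\subset\hat F'$, and so $\hat F\subsetneq\hat F'$, a contradiction. Thus $y\in U$. Finally, (ii) shows that $U$ is infinite, which gives (iii). □

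## B ACHIEVABILITY PROOF

*Proof of Theorem 3.* Choose a Lebesgue density point $y_{ab}\in(0,1)$ of each $J_{ab}$. Take $h_0$ so small that every $h\le h_0$ satisfies $h\sqrt d<y_{ab}$ and
$$\big|[y_{ab}-h\sqrt d,\,y_{ab}+h\sqrt d]\setminus J_{ab}\big|\le h/(4d).$$
By convexity, a sphere meets a cell in area at most $2dh^{d-1}$. So if a closed cell $Q'$ meets the sphere of radius $y_{ab}$ about $u$, integration over radii gives
$$\big|\{x\in Q':\|x-u\|\in J_{ab}\}\big|\ge h^d/2.\tag{3}$$

Set $s=(h_0/2)^d\min_a\pi_a/4$. Call a cell *good* if, for every vertex $u$ in it, each set in (3) contains at least $s\Delta$ vertices of every community. A cell fails to be good with probability $O(\Delta)e^{-\Omega(\Delta)}$. By Lemmas 9 and 10, with high probability the giant $\mathcal C$ of good cells contains the origin's cell and all but $o(n)$ cells.

Work on the event that Phase I succeeds, and measure errors relative to the permissible permutation that it selects. Put
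$$\theta=\gamma s/2,\qquad m=\lfloor\theta\Delta/(2\rho)\rfloor,\qquad p=ke^{-\theta\Delta/2}.$$
Call a step *safe* if the selected vertex has score at least $\theta\Delta$ and at most $m$ wrongly labeled neighbors.

**Errors at safe steps do not accumulate.** Condition on $V$, $\sigma^*$ and the weights read so far. These determine the next vertex and whether the step is safe. The weights incident to that vertex are unread. By Lemma 8, a safe step errs with conditional probability at most $p$. So any given $m+1$ vertices are all mislabeled at safe steps with probability at most $p^{m+1}$.

The expected number of vertices with more than $m$ neighbors mislabeled at safe steps is therefore at most
$$n\Delta(\nu_d\Delta p)^{m+1}\le ne^{-(m+1)\theta\Delta/4}\le n\exp\Big(-\max\Big\{\frac{\theta\Delta}4,\frac{\theta^2\Delta^2}{8\rho}\Big\}\Big).$$
With $C=8/\theta$ in (1), this is at most $1/n$. Assume from now on that no such vertex exists.

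**Every step is safe until $\mathcal C$ is fully labeled.** Suppose all earlier steps were safe, so that every vertex has at most $m$ wrongly labeled neighbors. Follow a path in $\mathcal C$ from the origin's cell to the first cell that contains an unlabeled vertex $u$.

The preceding cells are fully labeled, and the union of their closures is connected. It contains the origin, which is at distance more than $1$ from $u$, and also a point within $h\sqrt d$ of $u$. It therefore meets each sphere of radius $y_{ab}$ about $u$. By goodness, $u$ has at least $s\Delta-m$ neighbors labeled $w_{ab}$ at distances in $J_{ab}$. Hence $\mathcal I(u)\ge\gamma(s\Delta-m)\ge\theta\Delta$. The selected vertex has at least this score, so the step is safe.

**Refinement.** The expected number of errors at safe steps is at most $n\Delta p=o(n)$. Thus all but $o(n)$ cells have a fully and correctly labeled halo. In those cells, Phase III uses the true labels of all neighbors. By Lemma 8 and Assumption 1, the rule that uses true labels errs at a typical vertex with probability $o(1)$. □

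## C PROPERTIES OF THE EXAMPLE

From now on, $h_0=1/(10\sqrt d)$ and
$$\Lambda=2\nu_d,\quad \eta=\frac{(h_0/2)^d}{8},\quad K=5+\frac{3\Lambda}{\eta},\quad \delta=\frac{\eta}{16d\Lambda K},\quad \zeta=\frac14\Big(\frac{\delta}{4\sqrt d}\Big)^d.$$
Note that $\delta\le1/20$ and $\zeta\le\eta$. Choose $\kappa\le\min\{1/10,\zeta/(4\Lambda)\}$ small enough for Lemma 11, and set
$$M=K(\Lambda+5)/\kappa,\qquad M'=3(\Lambda+3M+3).$$
We choose $\varepsilon$ last. We require $\log(1/\varepsilon)\ge2M'$, and that $\varepsilon\log(1/\varepsilon)$ is small in terms of the preceding constants.

For a given vertex, let $x_j\Delta$ be the number of its neighbors currently labeled $j$. Let $\beta\Delta$ be the number of labeled neighbors to which it is joined.

**Lemma 11 (Linear score).** *For small $\kappa$ there are $\alpha_0,\dots,\alpha_3>0$, independent of $\varepsilon$ and $\rho$, such that*
$$\mathcal I(u)=\Delta\sum_j\alpha_jx_j,\qquad \Lambda\max(\alpha_0,\alpha_1,\alpha_2)\le\eta\alpha_3.$$

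*Proof.* For Bernoulli laws with parameters $1-e^{-t}$ and $1-e^{-t'}$, we have $-\log\phi\sim(t-t')^2/(8(e^t-1))$ as $t'\to t$, locally uniformly in $t>0$.

In columns $0,1,2$ of $(c_{ab})$, rows $1$ and $2$ differ by $\kappa^2$, and all other pairs of rows differ by at least $\kappa$. In column $3$, rows $1$ and $2$ differ by $\kappa$, and all other pairs by at least $2\kappa$. These bounds hold for every $c_{00}\le1/2$.

So for small $\kappa$, the pair $\{1,2\}$ minimizes $-\log\phi$ in every column. Let $\alpha_j$ be the minimum in column $j$. Then $\alpha_3\asymp\kappa^2$, while $\alpha_0,\alpha_1,\alpha_2\asymp\kappa^4$. □

Write $\alpha_{\min}=\min_j\alpha_j$.

**Lemma 12 (Decision rules).** *The likelihood label is:*

*(a) not $0$, if $(K-3)x_3-2(x_0+x_1+x_2)>K\beta$;*

*(b) neither $1$ nor $2$, if $\kappa(x_1+x_2+x_3)-Kx_0>K\beta$;*

*(c) not $3$, if $x_0-2\kappa(x_1+x_2+x_3)>K\beta$;*

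*(d) neither $1$ nor $2$, if $\rho<\infty$ and $x_0/2-Kx_3>(K+\rho)\beta$.*

*Proof.* Put $H_a=\sum_jc_{aj}x_j$. This is the negative log-likelihood of label $a$, divided by $\Delta$, when there are no edges. Edges change it by an amount in $[-K\beta,0]$ if $a\ne0$, and in $[-K\beta,\rho\beta]$ if $a=0$.

The matrix gives $H_2\ge H_1$. It also shows that the left-hand sides in (a)–(d) are lower bounds for $H_0-H_1$, $H_1-H_3$, $H_3-H_1$ and $H_1-H_0$, respectively. □

Call a vertex *regular* if it has at most $\Lambda\Delta$ neighbors, at most $2\varepsilon\Lambda\Delta$ of them lie outside community $0$, and, if it belongs to community $0$, it has at most $3\varepsilon\Lambda\Delta$ edges. Each bound exceeds the corresponding mean by a constant factor. So all vertices in a given bounded region are regular with probability $1-o(1)$.

Let $\hat a$ be the likelihood label of a regular vertex of community $0$. Then

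$$x_3\ge\eta\ \Longrightarrow\ \hat a\ne0,\tag{4}$$
$$x_3\ge\eta\ \text{ and }\ x_0\le2\varepsilon\Lambda\ \Longrightarrow\ \hat a=3,\tag{5}$$
$$x_0\ge\zeta\ \Longrightarrow\ \hat a\ne3,\tag{6}$$
$$x_0\ge\eta,\ \ x_3\le\eta/(4K)\ \text{ and }\ \rho=\log(1/\varepsilon)\ \Longrightarrow\ \hat a=0.\tag{7}$$

Indeed, under these four hypotheses the left-hand sides in (a)–(d) are at least $\Lambda$, $\kappa\eta/2$, $\zeta/2$ and $\eta/4$, respectively, while $\beta\le3\varepsilon\Lambda$. Statement (5) also uses (4), and (7) also uses (6).

**Lemma 13 (Initialization).** *In Example 4, Phase I succeeds with high probability whenever $\Delta\to\infty$, uniformly in $\rho$.*

*Proof.* With high probability every seed vertex sees $\Omega(\Delta)$ seed vertices. For a vertex of community $a$, the fraction of them to which it is joined is $\sum_j\pi_j(1-e^{-c_{aj}})+o(1)$. This holds simultaneously for all seed vertices with high probability.

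These four values are within $3\varepsilon$ of $1-e^{-c_{a0}}$, so they are separated by a constant. Thresholding therefore recovers the seed with high probability. MAP maximizes the probability of doing so. □

## D COLLAPSE PROOF

Assume (2) with $c$ small, so that in particular $\Delta\le\log n$. Implicit constants may depend on $d$ and $\varepsilon$, but not on $c$ or $\rho$. Write $G$ for the sampled graph together with its locations and communities.

Fix an integer $m_0$ with $4e^{-\alpha_{\min}m_0}<1$, and put
$$m_1=\max\{1,\lceil M'\Delta/\rho\rceil\},\quad m_2=\lceil M\Delta\rceil,\quad m=m_0+m_1+3m_2,\quad q=n^{-1/(4d)}.$$
Since $\rho\ge2M'$, we have $m_0+m_1\le\Delta$.

### D.1 Hidden copies

Let $L=\lceil\Delta^3\rceil$. Divide each cell into cubes of side $h/L$. Divide each small cube into $L$ *atoms* of equal volume by partitioning the values of the key into $L$ intervals.

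Two atoms *clash* if some pair of points, one from each, is at distance at most $1$, and in addition either another such pair is at distance more than $1$ or their key intervals intersect. In particular, an atom clashes with itself.

A vertex is *early* if at least a fraction $1/L$ of its atom has larger key. It is *separated* if it is early and no other vertex lies in an atom that clashes with its own.

All vertices in a given bounded region are separated with probability $1-O(\Delta^2/L)=1-o(1)$. To see this, note that a clash of the first kind forces two vertices to be at distance $1+O(1/L)$. For the second kind, any two small cubes have at most $2L$ intersecting pairs among their $L^2$ pairs of intervals. Finally, a vertex fails to be early with probability $1/L$.

The *leader* of an occupied atom is its vertex of smallest key. Let $\mu(x)$ be $\Delta$ times the volume of the part of the atom of $x$ with larger key than $x$. Consider each atom with exactly $m+1$ vertices and an early leader $x$. Independently declare it *crowded* with probability
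$$\frac{q}{1-q}\cdot\frac{m!}{\mu(x)^m}.\tag{8}$$
This is at most one for small $c$, because $m!/\mu(x)^m\le e^{O(\Delta\log\Delta)}\le n^{O(c)}$.

The $m$ other vertices of a crowded atom are called *copies*. Deleting all copies gives the *base graph* $G^\circ$.

The Poisson density of "$m+1$ vertices with leader $x$" is $\mu(x)^m/m!$ times that of "the single vertex $x$". So (8) and Bayes' rule give the following description.

> Given $G^\circ$, the atoms that contain exactly one base vertex, that vertex being early, are crowded independently with probability $q$. The communities of the copies, and the edges incident to them, are then sampled as in the model.

From here on, separation refers to $G^\circ$. Call a cell *good* if the following two conditions hold.

- Every cell of its halo contains at least $3\eta\Delta$ base vertices of community $0$.
- Every base vertex in its halo is separated, and is regular in $G^\circ$.

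Call a cell *intact* if it is good and no crowded atom lies within distance $3$ of it. A crowded atom lies that close with probability $O(q\Delta)=o(1)$. Otherwise goodness can be checked in $G$, where a cell contains on average at least $4\eta\Delta$ vertices of community $0$. So each cell is intact with probability $1-o(1)$. Lemma 9 therefore applies, with the cells that are not intact as the bad cells.

**Exploration.** Reveal $G^\circ$ at the outset. An atom is initially *hidden* if it contains a separated base vertex and misses the seed cube. Reveal all other atoms. Reveal a hidden atom just after Phase II selects its leader. Revealing an atom means learning whether it is crowded, together with its copies, their communities and their edges to all known vertices.

A copy in a hidden atom has the same labeled neighbors as its leader, and a larger key. It cannot be selected before the leader, and it affects no other score. The next selected vertex is therefore determined by the revealed data. Consequently, at every step, the atoms that are still hidden retain the conditional law described above.

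**Lemma 14 (Copies are consecutive).** *If the leader of a hidden crowded atom is selected, then its copies are selected in the next $m$ steps, in order of key.*

*Proof.* Suppose a vertex of the atom is selected with score $s$ and receives label $j$. By Lemma 11, the remaining copies now have score $s+\alpha_j$.

Every other unlabeled vertex $v$ had score at most $s$. It can reach $s+\alpha_j$ only if it sees the selected vertex and has just lost a tie to it. In that case $v$ has the larger key. Its atom contains a base vertex and so does not clash with the crowded atom. Hence $v$ also has a larger key than every copy. The next copy is selected, and the claim follows by induction. □

### D.2 Many trials

Let $j_*=\lfloor n^{3/(4d)}\rfloor$. For $1\le j\le j_*$, let $S_j$ be the slab of cells of depth at least $4j\ell$. Since $j_*\ell=o(N)$, each $S_j$ contains all but $o(n)$ cells. Its halo misses the seed.

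At a given step, call a cell *available* if it is good and no crowded atom revealed so far lies within distance $3$ of it. Call it *$j$-open* if it starts a path of available cells in $S_j$ of span $\ell$. Both properties are determined by the revealed data, and a cell can only lose them as time passes.

Let $t_j$ be the first step at which the selected vertex lies in the halo of a $j$-open cell. Openness is evaluated before the atom of that vertex is revealed. We call the steps $t_j$ *trials*.

No vertex in the halo of a cell that is $j$-open at step $t_j$ was labeled earlier, since that cell was also $j$-open earlier. Together with goodness, this shows that the vertex selected at a trial is the leader of a hidden atom.

**Lemma 15 (Distinct trials).** *With high probability, $t_1<t_2<\dots<t_{j_*}<\infty$.*

*Proof.* Apply Lemmas 9 and 10 to the intact cells. By property (iii), the cells of the intact giant of $S_j$ are $j$-open at all times.

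With high probability, the origin's cell and some cell of $S_{j_*}$ are not exposed. They are then joined by a path of intact, hence occupied, cells. Phase II labels every vertex along this path before it stops. So $t_{j_*}<\infty$.

Now let $u$ be selected at step $t_{j+1}$. There is a chain of vertices from the seed to $u$, each seeing the next and labeled before it. The cells meeting the polygonal line through this chain contain a path from depth $O(1)$ to depth at least $4(j+1)\ell-O(1)$.

Some subpath runs from depth $4j\ell$ to depth $4j\ell+\ell$ while staying between these depths. By property (ii), it meets the intact giant of $S_j$. The meeting cell lies within distance $1/2$ of a chain vertex. By its depth, this vertex is neither $u$ nor a seed vertex. Hence $t_j<t_{j+1}$. □

### D.3 Nucleation

Consider a trial with selected vertex $u$ and atom $\mathfrak a$. If $\mathfrak a$ is crowded, call its first $m_0+m_1$ copies *decoys* and the other $3m_2$ *followers*. The trial *succeeds* if:

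1. $\mathfrak a$ is crowded, its decoys lie in community $1$, and its followers lie in community $0$;
2. the last $m_1$ decoys receive label $0$;
3. each follower is joined to every decoy, and to no follower or base vertex of community $0$.

By availability and Lemma 14, the labeled neighbors of a copy at the time of its selection are base vertices or earlier copies in $\mathfrak a$. So success is decided when $\mathfrak a$ is revealed. By regularity of $u$, the copies see at most $\Lambda\Delta+1$ base vertices.

**Lemma 16 (Cost of a nucleus).** *Given the past, each trial succeeds with probability at least $n^{-1/(2d)}$.*

*Proof.* Condition 1 has probability at least $qe^{-O(\Delta)}$.

Each decoy in condition 2 has at least $m_0$ labeled neighbors. If its edges to them were drawn from the laws $P_{0\hat\sigma(v)}$, Lemma 8 would give it label $0$ with probability at least $1-4e^{-\alpha_{\min}m_0}>0$. So some edge pattern gives it label $0$. For a vertex of community $1$, each edge and each non-edge has probability at least $e^{-3}$. Treating the decoys in order, condition 2 has conditional probability at least $e^{-O(m_1\Delta)}$.

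Condition 3 concerns different pairs. Its probability is at least $e^{-O(m_1\Delta)}(1-e^{-\rho})^{O(\Delta^2)}$.

Since $m_1=O(1+\Delta/\rho)$ and $e^{-\rho}\le1/\rho$, the product is at least
$$q\exp\big(-O(\Delta^2/\rho+\Delta)\big)\ge qn^{-O(c)}.$$
Take $c$ small. □

**Lemma 17 (Effect of a nucleus).** *After a successful trial, at least $2m_2$ followers receive label $3$. Moreover, let $v$ be a base vertex of community $0$ that is regular in $G^\circ$ and sees $\mathfrak a$, but sees no copy outside $\mathfrak a$. If $v$ is selected later, it receives label $3$.*

*Proof.* A follower is joined to $m_1$ decoys labeled $0$. So label $0$ has negative log-likelihood at least $m_1\rho\ge M'\Delta$. The follower has at most $(\Lambda+3M+2)\Delta$ labeled neighbors, and each contributes at most $3$ to the negative log-likelihood of label $1$. By the choice of $M'$, no follower receives label $0$.

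Each follower therefore has $x_0\le\Lambda+2$. It also has $\beta\le2$, by condition 3 and the regularity of $u$. After the first $m_2$ followers, we have $x_1+x_2+x_3\ge M$. Since $\kappa M=K(\Lambda+5)$, Lemma 12(b) gives label $3$ to all remaining followers.

By separation, $v$ sees all of $\mathfrak a$. When it is selected,
$$x_3\ge2M,\qquad x_0\le\Lambda+2,\qquad x_0+x_1+x_2\le\Lambda+M+2,\qquad\beta\le2.$$
Lemma 12(a) applies because $K\ge5$ and $2M-2\Lambda-4>2K$. Lemma 12(b) applies as before. So $v$ receives label $3$. □

### D.4 Takeover

*Proof of Theorem 5.* Phase I succeeds by Lemma 13. By Lemmas 15 and 16, the probability that no trial succeeds is at most
$$\big(1-n^{-1/(2d)}\big)^{j_*}+o(1)=o(1).$$
Consider the first successful trial $t_j$, with vertex $u$ and atom $\mathfrak a$. Let $Q$ be a $j$-open cell whose halo contains $u$.

**An untouched giant.** There are $(\log n)^{O(1)}$ atoms within distance $\ell$ of $Q$. With conditional probability $1-o(1)$, none of those still hidden is crowded. Assume this, and assume that all clusters of cells that are not intact have fewer than $\ell$ cells.

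Call a cell *clear* if it is good and no crowded atom other than $\mathfrak a$ lies within distance $3$ of it. Intact cells are clear, so Lemma 10 gives a giant $\mathcal C$ of clear cells in $S_j$.

The path that makes $Q$ open is clear. So $Q\in\mathcal C$ by property (ii). By property (iii), every cell of $\mathcal C$ was $j$-open at step $t_j$. Hence no vertex in the halo of $\mathcal C$ was labeled before $u$.

A base vertex in this halo, other than $u$, sees either all of $\mathfrak a$ or none of it, and it sees no other copies. If it does not see $\mathfrak a$, it is regular in $G$.

**The correct label is excluded.** Call a vertex *hot* if its score is at least $2\eta\alpha_3\Delta$. By Lemma 11, a vertex with $x_3\ge2\eta$ is hot, and a regular hot vertex has $x_3\ge\eta$.

The *hot period* starts after the last copy in $\mathfrak a$ is labeled. It ends as soon as no unlabeled vertex is hot. Every vertex selected during this period is hot.

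Let $v$ be a base vertex of community $0$ in the halo of $\mathcal C$, selected during the hot period. If $v$ sees $\mathfrak a$, it receives label $3$ by Lemma 17. Otherwise (4) applies. In neither case does it receive label $0$.

Suppose further that $v$ lies in a cell of $\mathcal C$ and does not see $\mathfrak a$. All its labeled neighbors lie in the halo of $\mathcal C$ and were labeled during the hot period. Those labeled $0$ must therefore lie outside community $0$. So $x_0\le2\varepsilon\Lambda$, and (5) applies. We have shown:

> Every base vertex of community $0$ in $\mathcal C$ that is selected during the hot period receives label $3$.

**The hot period covers $\mathcal C$.** The distance from $u$ to the center of $Q$ is at most $1.2$. Let $Q_0$ be the cell containing their midpoint. It lies in the halo of $Q$, and each of its points sees both $u$ and all of $Q$.

The unlabeled vertices of $Q_0$ see $\mathfrak a$ and are therefore hot. By Lemma 17, at the end of the hot period $Q_0$ contains at least $3\eta\Delta-1\ge2\eta\Delta$ vertices labeled $3$.

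At that moment any unlabeled vertex of $Q$ would be hot, so $Q$ is fully labeled. It too contains at least $2\eta\Delta$ vertices labeled $3$. The same argument passes from each cell of $\mathcal C$ to the adjacent ones. Thus $\mathcal C$ is fully labeled, and all its base vertices of community $0$, except possibly $u$, have label $3$.

**Refinement preserves the error.** By Lemma 9 and property (i), with high probability all but $o(n)$ cells are intact and have their halo inside $\mathcal C$. A vertex of community $0$ in such a cell is regular. At the end of Phase II it has $x_3\ge\eta$ and $x_0\le2\varepsilon\Lambda$. By (5), Phase III outputs label $3$. □

## E NEAREST-FIRST PROPAGATION

Let $\rho=\log(1/\varepsilon)$. Define *punctual* vertices recursively: seed vertices are punctual, and so is any vertex that sees a punctual vertex of smaller norm.

A punctual vertex is labeled, and it is labeled before every non-seed vertex of larger norm. This follows by induction on the norm, because it is on the frontier as soon as its punctual neighbor is labeled.

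Call a region *clean* if all its vertices are punctual and those of community $0$ have label $0$ after Phase II. Call a point $y$ *nice* if the following hold inside the ball $B(y,12)$.

- Every vertex is regular and has at most $2d\delta\Lambda\Delta$ neighbors at distance more than $1-2\delta$.
- Every ball of radius $\delta/4$ contains at least $\zeta\Delta$ vertices of community $0$.
- Every ball of radius $1/4$ contains at least $\eta\Delta$ vertices of community $0$.

The shell count has mean at most $d\delta\Lambda\Delta$. The last two conditions follow from counts in boundedly many grid cubes, of diameters $\delta/4$ and at most $1/10$. So $y$ is nice with probability $1-o(1)$, and this event depends only on the graph in $B(y,13)$.

In any orthonormal coordinates centered at the origin, write $x=(x^1,x^\perp)$ and define the cylinder
$$\Gamma(y)=\{x:|x^1-y^1|\le2,\ \|x^\perp-y^\perp\|\le1\}.$$

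**Lemma 18 (Correct strips widen).** *There is a constant $R$ with the following property. Suppose that $y^1\ge R$, that $\|y^\perp\|\le\delta y^1/4$, and that $B(y,12)$ lies in the fundamental cube of the torus. If $y$ is nice and $\Gamma(y)$ is clean, then $\Gamma(\tilde y)$ is clean whenever $\tilde y^1-y^1\in[4,5]$ and $\|\tilde y^\perp-y^\perp\|\le\delta$.*

*Proof.* For large $R$, the ball $B(y,12)$ misses the seed, and on it the gradient of the norm is within $\delta$ of the first basis vector. So for $x,w$ in this ball,
$$\big|\,\|x\|-\|w\|-(x^1-w^1)\big|\le\delta\|x-w\|.\tag{9}$$
Put $a(x)=x^1-y^1$ and $s(x)=\|x^\perp-y^\perp\|$. Define
$$U=\{x\in B(y,12):a(x)\ge0,\ s(x)\le2-\delta,\ \|x\|\le\|y\|+8\},$$
$$U'=\{x\in U:a(x)\ge2,\ s(x)\le1+\delta\}.$$
By (9), $U\subset B(y,10)$ and $\Gamma(\tilde y)\subset U'$.

We prove three statements about vertices $v\in U$ by induction on the norm. First, $v$ is punctual. Second, if $v$ is in community $0$, it is not labeled $3$. Third, if it is in community $0$ and in $U'$, it is labeled $0$. Let
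$$E=\{x:\|x-v\|\le1,\ s(x)\le1,\ a(x)\le a(v)-2\delta\}.$$
By (9), the points of $E$ have smaller norm than $v$, and they lie in $\Gamma(y)\cup U'$. By the induction hypothesis, $E$ is clean.

Move from $v$ backward by $4\delta$, and toward the axis of $\Gamma(y)$ by $\min\{s(v),1-3\delta/4\}$. The ball of radius $\delta/4$ about the resulting point lies in $E$, because
$$(1-3\delta/4)^2+16\delta^2\le(1-\delta/4)^2\qquad\text{for }\delta\le1/20.$$
Hence $v$ is punctual and has $x_0\ge\zeta$ when selected. With (6), this proves the first two statements.

If $v\in U'$, move instead backward by $1/2$ and toward the axis by $\min\{s(v),1/3\}$. The ball of radius $1/4$ about that point lies in $E$, so $x_0\ge\eta$. All labeled neighbors of $v$ have smaller norm, and those within distance $1-2\delta$ lie in $U$. By the induction hypothesis,
$$x_3\le2d\delta\Lambda+2\varepsilon\Lambda\le\eta/(4K).$$
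Now (7) proves the third statement. □

*Proof of Theorem 7.* By the Mecke equation, it suffices to insert a vertex at $z$ and show that it is mislabeled with probability $o(1)$. We do this uniformly over $\|z\|\ge40$ and $\|z\|_\infty\le n^{1/d}/2-13$, which covers all but a vanishing fraction of the torus. The insertion does not affect the estimates for regularity and niceness.

**Near the seed.** With high probability Phase I succeeds and the three niceness conditions hold throughout $B(0,2R+21)$. Then $B(0,2R+20)$ is clean, by induction on the norm. Indeed, a non-seed vertex $v$ sees the ball of radius $1/4$ about $v-v/(2\|v\|)$, whose points have smaller norm. So $v$ is punctual and has $x_0\ge\eta$ and $x_3\le2\varepsilon\Lambda$. Thus (7) applies if $v$ is in community $0$.

**From the seed to $z$.** Choose an integer $T$ with $g=\|z\|/(2T)\in[4,5]$. Take the first axis in the direction of $z$, and consider the sites
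$$y_{ij}=\big((i+j)g,\ (i-j)\delta,\ 0,\dots,0\big),\qquad0\le i,j\le T.$$
They satisfy $\|y_{ij}^\perp\|\le\delta y_{ij}^1/4$. With $\tau=(i+j)/(2T)$, they also satisfy $\|y_{ij}-\tau z\|\le(1-\tau)\|z\|_\infty$, where the sup norm refers to the original coordinates. So each $B(y_{ij},13)$ lies in the fundamental cube.

Niceness of these sites is a field with bounded range of dependence and density $1-o(1)$. We claim that with probability $1-o(1)$ there is a path of nice sites from $(0,0)$ to $(T,T)$ that increases $i$ or $j$ by one at each step. This is the standard contour argument (Durrett, 1984), which we recall.

Suppose $(0,0)$ is nice but $(T,T)$ is not reachable. Then a self-avoiding dual path runs from the left or top side of the square to the bottom or right side, with reachable sites on its right and unreachable sites on its left. Let its length be $s$. It starts where $j\ge i$ and ends where $j\le i$. Hence it starts within $O(s)$ of $(0,0)$ or $(T,T)$, and at least half of its steps go right or down.

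Each such step has a site that is not nice on its left. This gives at least $s/4$ distinct such sites. The total probability is at most $\sum_{s\ge1}O(s)3^s\xi_n^{s}$ for some $\xi_n=o(1)$, which proves the claim.

Along the path, the cylinders with $y_{ij}^1<R+5$ lie in $B(0,2R+20)$ and are clean. By Lemma 18, so are all later ones. In particular $\Gamma(z)$, which contains $B(z,1)$, is clean.

**Refinement.** With high probability $z$ is regular, so at most $2\varepsilon\Lambda\Delta$ of its neighbors are mislabeled. They change each log-likelihood ratio at $z$ by at most $4\varepsilon\log(1/\varepsilon)\Lambda\Delta$.

Under the true neighbor labels, the log-likelihood ratio of $\sigma^*(z)$ against any other label has variance $O(\Delta)$. Its mean is at least $2\alpha_{\min}\nu_d\Delta=\alpha_{\min}\Lambda\Delta$, because Kullback–Leibler divergence is at least $-2\log\phi$. So it exceeds $\alpha_{\min}\Lambda\Delta/2$ with high probability. Since $8\varepsilon\log(1/\varepsilon)<\alpha_{\min}$, Phase III labels $z$ correctly. □
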